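# Order-Optimal Avoidance of Many Fast, Acceleration-Limited Obstacles Without Distance Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many animals escape faster pursuers with no direct sense of depth. We ask how much safety can be guaranteed to a planar unicycle that controls only its heading. It observes only the line-of-sight (LOS) angles and LOS rates of $N$ adversarial obstacles with bounded speed and acceleration. Give each obstacle a width: the larger of its required separation and its required time-to-collision multiplied by the maximal closing speed. We construct a controller that meets all requirements for all time if the total width is at most a very small absolute constant times $VT$. Here $V$ is the vehicle's minimum speed, less any speed reserved for its mission, and $T$ is a warning time set by the initial distance and the acceleration bound. The controller has memory, assumes exact measurements, and uses a turn rate proportional to $N$. If the obstacles can be twice as fast as the vehicle and no speed is reserved, the width condition is also necessary up to the constant, even with full state information. Against such obstacles, any positive separation requires a turn rate of order at least $N^{1/6}$. These results correct and extend the single-obstacle theorem of Marinho et al.

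## I. Introduction

Small robots increasingly share space with people and vehicles that do not cooperate with them and are often faster. Such a robot may carry only one camera, which reports the direction of an object but not its range. A designer then needs to know which safety margins can be promised, and how they deteriorate in a crowd.

Guarantees without range measurement were developed for LOS feedback in [2], and for LOS and time-to-collision feedback in [3] and, for multi-agent systems, [4]. Molloy, Perez and Williams [5] found an optimal bearing-only strategy against one obstacle that turns instantaneously. Their miss distance is zero if the obstacle is faster than the vehicle. Recent results for maneuvering opponents use range. The evader of Wang and Krstić [6] has a speed advantage over one pursuer. The certificates of Sah, Banday and Keshavan [7] use the full relative state and act on both speed and steering.

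Differential games provide related results under full information. For an evader of speed $V$ and one pursuer of acceleration $A$, the length $V^2/A$ appears in Isaacs' isotropic rocket game [8]. Escape from several slower or more inert pursuers goes back to Chernous'ko [9] and Gusyatnikov [10]. A typical construction treats the pursuers one at a time, each with a much smaller safety distance than the last [11]. We know of no published margin of optimal order in $N$ for the problem considered here, even with full information.

The closest work is that of Marinho, Amrouche, Stipanović, Cichella and Hovakimyan [1]. Their Theorem 1 asserts that a bounded heading law maintains a prescribed separation and time-to-collision from one obstacle, while an exogenous controller sets the speed. It places no restriction on the prescribed separation. Section VII shows that a restriction is needed, even for the experimental parameters of [1].

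This paper finds the correct restriction, up to an absolute constant, for any number of obstacles that can be twice as fast as the vehicle. Theorem 1 shows, for any speed ratio, that it suffices to bound the *sum* of the required margins. Its controller uses fewer signals than that of [1] and also keeps the vehicle near a slower reference trajectory. Theorem 2 is the converse for fast obstacles. Our turn rate is linear in $N$, and Theorem 3 shows that polynomial growth is unavoidable against fast obstacles.

Unlike the law in [1], our controller has memory, and it infers scale from exact measurements of the parallax created by its own turns. Its constants are much too conservative for direct use on hardware.

## II. Biological Inspiration

An object at distance $\rho$ produces the *loom* $l=\min\{\dot\rho/\rho,0\}$, and its time-to-collision is $-1/l$. As in [1], loom enters our safety requirement. We do not use it for feedback.

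The controller borrows from three other behaviors.

- Locusts judge distance from the image motion caused by their own head movements [12]. Self-induced acceleration has been used similarly in robotics [13].
- Sperm cells steer by swimming in circles whose centers drift [14].
- Many prey animals move erratically, which spoils a predator's prediction [15].

**Remark 1.** The last behavior suggests the analysis. If an evader's velocity were a Brownian motion, its position $s$ time units ahead would be Gaussian with spread of order $s^{3/2}$ [16]. A pursuer with bounded acceleration can correct its aim only by order $s^2$. We turn this comparison into a deterministic potential and add the potentials of all obstacles, in the spirit of Erdős and Selfridge [17]. Choosing a velocity by its collision probability is also the idea of probabilistic velocity obstacles [18]. Neither our controller nor our proofs use randomness.

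## III. Problem Formulation

Identify the plane with $\mathbb C$, and write $a\cdot b$ for the Euclidean inner product. The vehicle obeys the model of [1],

$$\dot p=V_{\rm r}e^{i\psi},\qquad \dot\psi=u=u_{\rm tr}+u_{\rm ca}.\tag{1}$$

The avoidance system chooses only $u_{\rm ca}$. The obstacles have positions $q_1,\dots,q_N$. Write $q_j-p=\rho_je^{i\lambda_j}$, and let $l_j$ be the loom of obstacle $j$. Throughout, a bound on a second derivative means that the first derivative is Lipschitz with that constant.

**Assumption 1.** The exogenous speed is continuous, with $0<V_{\rm r,min}\le V_{\rm r}(t)\le V_{\rm r,max}$. The tracking command is measurable, with $|u_{\rm tr}|\le u_{\rm tr,max}$.

**Assumption 2.** There are positive constants $V_{\rm o,max}$, $A$ and $d$ such that

$$|\dot q_j|\le V_{\rm o,max},\qquad |\ddot q_j|\le A,\qquad \rho_j(0)\ge d .$$

The obstacles may cooperate and need not avoid each other. The unicycle obstacles of [1] are covered by taking $A^2=a_{\rm o,max}^2+V_{\rm o,max}^2\dot\psi_{\rm o,max}^2$.

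**Assumption 3.** The avoidance system knows $N$ and the constants above. It measures $\psi$, $V_{\rm r}$ and each $\lambda_j,\dot\lambda_j$ exactly, and it may store past measurements.

**Assumption 4.** A known reference trajectory satisfies $p_{\rm d}(0)=p(0)$, $|\dot p_{\rm d}|\le V_{\rm d}<V_{\rm r,min}$ and $|\ddot p_{\rm d}|\le A$.

If only safety matters, take $p_{\rm d}$ constant and $V_{\rm d}=0$. In all cases the vehicle knows $p-p_{\rm d}$ by integrating its own velocity.

**Problem 1.** Given $r_j,\tau_j>0$, find a causal bounded control $u_{\rm ca}$ such that, for all admissible initial states, exogenous signals and obstacle motions,

$$\rho_j(t)>r_j,\qquad l_j(t)>-1/\tau_j\qquad(t\ge0,\ 1\le j\le N).\tag{2}$$

Define the spare speed, the maximal closing speed and the warning time by

$$V=V_{\rm r,min}-V_{\rm d},\qquad W=V_{\rm r,max}+V_{\rm o,max},\qquad T=\min\{d/W,\ V/A\}.$$

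The *total width* of the requirements is

$$S=\sum_{j=1}^N\max\{r_j,\ W\tau_j\}.$$

## IV. Avoidance Control

Avoidance control [19] encloses the forbidden states, called the anti-target region, in a larger avoidance region that a Lyapunov-like function keeps out of reach. We apply it to a virtual point that the vehicle follows, a device known as control with a guide [20]. This section fixes the parameters and shows how the vehicle follows the guide.

Throughout Sections IV–VI we assume

$$S\le c_0VT,\qquad c_0=5\cdot10^{-14}.\tag{3}$$

Choose units of length and time in which $V=16$ and $T=12800$. Then $A\le1/800$, $W\ge16$ and $d\ge12800\,W$. Set

$$\varepsilon_j=2\max\{r_j,W\tau_j\}+\frac{2c_0VT}{N},\qquad \eta=\frac{c_0VT}{25N},$$

$$h=10\sqrt\eta,\qquad \delta=\frac{\eta V}{30W^2},\qquad R=\frac{V\delta}{4\pi}.$$

By (3), $\sum_j\varepsilon_j\le4.096\cdot10^{-8}$. Consequently

$$240\cdot10^5\sum_j\varepsilon_j\le1,\qquad \varepsilon_j\ge50\eta,\qquad W\delta\le\frac{\eta}{30},\qquad \delta<h<10^{-3}.\tag{4}$$

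The guide is the point $\gamma=p_{\rm d}+c$. Its offset $c$ is a Lipschitz function with $c(0)=0$, designed in Section V.

The vehicle moves in consecutive *loops*, starting at times $0=t_0<t_1<\cdots$. At time $t_k$ it computes $D_k=\gamma(t_k)-p(t_k)$. It then turns left at rate $V_{\rm r}/R$ through a total angle $2\pi$. If $D_k\ne0$, it interrupts the turn once, when its heading first equals $\arg D_k$, and runs straight for a length $|D_k|$.

Let $\psi^*$ be the heading so prescribed, with $\psi^*(0)=\psi(0)$. The avoidance law is

$$u_{\rm ca}=\dot\psi^*-u_{\rm tr,max}\operatorname{sgn}(\psi-\psi^*).\tag{5}$$

Solutions are understood in the sense of Filippov. The function $\psi=\psi^*$ is a solution, and it is the only one because $|\psi-\psi^*|$ cannot increase. If $u_{\rm tr}$ is available on board, one may use $u_{\rm ca}=\dot\psi^*-u_{\rm tr}$ instead.

**Lemma 1.** *If $|\dot c|\le8$ on $[0,t^*]$, then every loop starting in $[0,t^*]$ lasts at most $\delta$, and $|p-\gamma|\le W\delta$ on $[0,t^*]$.*

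*Proof.* The arcs of a loop add up to a full circle, so its net displacement is $D_k$. Thus $p(t_{k+1})=\gamma(t_k)$ and $D_{k+1}=\gamma(t_{k+1})-\gamma(t_k)$. The guide has speed at most $V_{\rm d}+8=V_{\rm r,min}-V/2$.

Suppose $|D_k|\le(V_{\rm r,min}-V/2)\delta$, which holds for $D_0=0$. The loop then has length $2\pi R+|D_k|\le V_{\rm r,min}\delta$. It lasts at most $\delta$, so $D_{k+1}$ satisfies the same bound. During the loop,

$$|p(t)-\gamma(t)|\le|p(t)-p(t_{k+1})|+|\gamma(t_k)-\gamma(t)|\le W(t_{k+1}-t_k).$$

Each loop lasts at least $2\pi R/V_{\rm r,max}$, so the times $t_k$ do not accumulate. ∎

## V. Avoidance Regions

We first construct the potential of one obstacle. For $0<\varepsilon\le1$, $0\le s\le1$ and $Z\in\mathbb C$, let

$$\sigma(s)^2=\varepsilon^2+s^3+\tfrac27s^{7/2},\qquad g(s,Z)=\frac1{\sigma^2}\exp\Big(-\frac{|Z|^2}{2\sigma^2}\Big).$$

For a relative position $z$ and a relative velocity $w$, define

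$$G_\varepsilon(z,w)=\int_0^1m(s)\,g(s,z+sw)\,ds,\qquad m(s)=(1-s^4)e^{6\sqrt s+s}.$$

This function is positive and smooth in $(z,w)$. The term $s^3$ is the variance from Remark 1. The term $s^{7/2}$ absorbs the obstacle's maneuvers at a cost that is integrable at $s=0$. For this reason the constants below do not depend on $\varepsilon$.

**Lemma 2.** *Let $b\ge8$ and $|w|\le b\le|w|+16$. Then $G=G_\varepsilon$ satisfies:*

*(a)* $b\,\big(w\cdot\nabla_zG+2|\nabla_wG|+\tfrac32\Delta_wG+G\big)\le10^5$;

*(b)* $bG\le10^5$ *if* $|z|\ge|w|+3$;

*(c)* $\varepsilon bG>1/15$ *if* $|z|\le\varepsilon$.

*Proof.* Put $J=\int_0^1e^{-|z+sw|^2/6}ds$. Then $J\le1$ and $|w|J\le\sqrt{6\pi}$, so $bJ\le21$. Note also that $s^3\le\sigma^2\le3$.

(a) With $x=|Z|/\sigma$, differentiation gives

$$|\nabla_Zg|=\frac{x}{\sigma}g,\qquad \Delta_Zg=\frac{x^2-2}{\sigma^2}g,\qquad \partial_sg=\Big(\tfrac32s^2+\tfrac12s^{5/2}\Big)\Delta_Zg .$$

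Writing $v=sx/\sigma$, we obtain for $s>0$

$$-\partial_sg+\tfrac32s^2\Delta_Zg+2s|\nabla_Zg|=\Big(\frac{s^{5/2}}{\sigma^2}-\frac{\sqrt s}2v^2+2v\Big)g\le\frac{3g}{\sqrt s}.\tag{6}$$

Here we used $\sigma^2\ge s^3$ and $2v-\sqrt s\,v^2/2\le2/\sqrt s$.

Along $Z=z+sw$ we have $w\cdot\nabla_Zg=\frac{d}{ds}g-\partial_sg$. The weight $m$ is absolutely continuous, with $m(0)=1$ and $m(1)=0$. Integration by parts gives

$$w\cdot\nabla_zG=-g(0,z)-\int_0^1(m'g+m\,\partial_sg)\,ds .$$

Moreover $|\nabla_wG|\le\int_0^1 ms|\nabla_Zg|\,ds$ and $\Delta_wG=\int_0^1 ms^2\Delta_Zg\,ds$. By (6), the expression in parentheses in (a) is at most

$$\int_0^1\Big[\Big(\frac3{\sqrt s}+1\Big)m-m'\Big]g\,ds=\int_0^14s^3e^{6\sqrt s+s}g\,ds\le4e^7J .$$

Since $84e^7<10^5$, (a) follows.

(b) Here $|Z|\ge3$ for all $s\in[0,1]$. For such $Z$, $g$ is an increasing function of $\sigma^2\in(0,3]$. Hence $g\le\frac13e^{-|Z|^2/6}$ and $bG\le7e^7$.

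(c) For $0\le s\le\varepsilon/b$ we have $|Z|\le2\varepsilon$, $\varepsilon^2\le\sigma^2\le2\varepsilon^2$ and $m\ge1$. Thus $mg\ge e^{-2}/(2\varepsilon^2)$ on this interval, and $\varepsilon bG\ge e^{-2}/2>1/15$. ∎

Now suppose that the obstacles are represented by *tracks* $\zeta_j(t)$, in coordinates centered at $p_{\rm d}$. Section VI builds these tracks from the measurements. From a starting time $t_*$ on, let the guide obey

$$\dot c=y-c/16,\qquad c(t_*)=0,\tag{7}$$

with a piecewise constant command $y\in\mathbb C$. Put $b_j=8+|\dot\zeta_j|$ and

$$\Phi(t,c,y)=240\sum_j\varepsilon_jb_j\,G_{\varepsilon_j}\big(\zeta_j-c,\ \dot\zeta_j+c/16-y\big),\qquad \Psi=\Phi+|y|^2 .$$

The anti-target and avoidance regions of the guide are

$$\mathcal T=\bigcup_j\{|\zeta_j-c|\le\varepsilon_j\},\qquad \mathcal A=\{\Psi>16\}\cup\{|c|>64\}.$$

**Update rule.** At time $t_*$, choose $y$ to minimize $\Psi(t,c,\cdot)$, breaking ties lexicographically. Hold this value until

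$$E:=|\nabla_y\Psi|-\tfrac32\Delta_y\Psi$$

reaches $1$, then minimize again, and so on. A minimizer exists because $\Psi\ge|y|^2$, and $E\le0$ at every minimizer.

**Lemma 3.** *Suppose that $|\ddot\zeta_j|\le1/2$ on $[t_*,t^*]$ and $|\zeta_j(t_*)|\ge|\dot\zeta_j(t_*)|+3$ for all $j$. Then there are finitely many updates in $[t_*,t^*]$, and throughout this interval*

$$|c|\le64,\qquad|\dot c|\le8,\qquad|\zeta_j-c|>\varepsilon_j\quad(1\le j\le N).$$

*Proof.* Write $z_j=\zeta_j-c$ and $w_j=\dot\zeta_j+c/16-y$. If $|y|\le4$ and $|c|\le64$, then $|\dot c|\le8$ and $|w_j|\le b_j\le|w_j|+16$, so Lemma 2 applies. This is the case outside $\mathcal A$. There, $|z_j|\le\varepsilon_j$ would give $\Psi>240/15=16$ by Lemma 2(c). Hence $\mathcal T\subset\mathcal A$, and it suffices to avoid $\mathcal A$.

Lemma 2(b) and (4) give $\Psi(t_*,0,0)\le1$. So the state is outside $\mathcal A$ after the first update.

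Suppose it is outside $\mathcal A$ just after some update. Until the next update, $y$ is constant with $|y|\le4$, and (7) preserves $|c|\le64$. Almost everywhere on this interval,

$$\dot z_j=w_j,\qquad|\dot w_j|=|\ddot\zeta_j+\dot c/16|\le1,\qquad|\dot b_j|\le\tfrac12\le\tfrac12b_j .$$

Therefore

$$\frac d{dt}(b_jG_{\varepsilon_j})\le b_j\big(w_j\cdot\nabla_zG_{\varepsilon_j}+|\nabla_wG_{\varepsilon_j}|+\tfrac12G_{\varepsilon_j}\big).$$

Multiply by $240\varepsilon_j$, sum over $j$, and use Lemma 2(a) and (4). This gives

$$\dot\Phi+|\nabla_y\Phi|+\tfrac32\Delta_y\Phi+\tfrac12\Phi\le1 .$$

Now $|\nabla_y\Phi|\ge2|y|-|\nabla_y\Psi|$ and $\Delta_y\Phi=\Delta_y\Psi-4$. Since $E\le1$ and $|y|\le4$,

$$\dot\Psi=\dot\Phi\le7+E-2|y|-\tfrac12\Phi\le8-\tfrac12\Psi .$$

So $\Psi\le16$ persists until the next update, and an update cannot increase $\Psi$.

Finally, $E$ is uniformly continuous on the compact set $[t_*,t^*]\times\{|c|\le64\}\times\{|y|\le4\}$. Between consecutive updates it rises by at least $1$, while $y$ is fixed and $|\dot c|\le8$. The time between updates is therefore bounded below, and induction over the updates completes the proof. ∎

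## VI. Main Result

It remains to produce the tracks from angular measurements. Parallax is inaccurate for remote objects, so we first compress the far field. Let $\ell=800W^2$ and

$$F(x)=\begin{cases}x,&|x|\le\ell,\\ 2\ell\,x/|x|-\ell^2/\bar x,&|x|>\ell.\end{cases}$$

This map is $C^1$ with Lipschitz derivative, and

$$\|DF(x)\|\le\min\{1,2\ell/|x|\},\qquad |F(x)|\ge\min\{|x|,\ell\}.$$

For $|x|>\ell$, its second derivative along any unit vector has norm at most $4\ell/|x|^2+2\ell^2/|x|^3\le6/\ell$. Hence the compressed positions $\xi_j=F(q_j-p_{\rm d})$ satisfy

$$|\dot\xi_j|\le W,\qquad|\ddot\xi_j|\le2A+6W^2/\ell\le1/100=\eta/h^2.\tag{8}$$

Fix an obstacle and drop its index. At each time $nh$, $n\ge1$, consider the last completed loop $[t_k,t_{k+1}]$. Let $t_\pm$ be the first instants of that loop at which $\psi=\lambda(t_k)\mp\pi/2$ modulo $2\pi$. Compute

$$\hat\rho=\frac{V_{\rm r}(t_+)+V_{\rm r}(t_-)}{\dot\lambda(t_+)-\dot\lambda(t_-)},\qquad a_n=F\big(p(t_k)-p_{\rm d}(t_k)+\hat\rho\,e^{i\lambda(t_k)}\big).\tag{9}$$

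For $t=(n+\theta)h$ with $n\ge3$ and $0\le\theta\le1$, define

$$\zeta(t)=a_{n-1}+(1+\theta)(a_{n-1}-a_{n-2})+(5\theta^2-3\theta^3)(a_n-2a_{n-1}+a_{n-2}).\tag{10}$$

Values and first derivatives agree at the junctions. The piece on $[nh,(n+1)h]$ is known at time $nh$.

The complete controller sets $c=0$ on $[0,3h]$. From $t_*=3h$ on, it runs (7) and the update rule with the tracks (10). At all times it steers by (5).

**Lemma 4.** *Let $n\ge3$. Suppose that $|c|\le64$, $|\dot c|\le8$ and $\rho_j>\varepsilon_j/2$ for all $j$ on $[0,nh]$. Then the samples (9) up to index $n$ are well defined. On $[3h,(n+1)h]$ the tracks satisfy the hypotheses of Lemma 3, and $|\zeta_j-\xi_j|\le18\eta$.*

*Proof.* We first show that

$$|a_{n'}-\xi(n'h)|\le\eta\qquad(1\le n'\le n).\tag{11}$$

By Lemma 1, the loop used for $a_{n'}$ exists, lasts at most $\delta$, and starts within $2\delta$ of $n'h$. Put $\mu=W^2\delta/V=\eta/30$, $z=q-p$ and $\rho=\rho(t_k)>25\eta$. Rotate the plane so that $z(t_k)=\rho$.

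During the loop $|z-\rho|\le W\delta\le\rho/2$. Since $\dot\lambda=\operatorname{Im}(\dot z/z)$,

$$|\rho\dot\lambda-\operatorname{Im}\dot z|\le W\,|\rho/z-1|\le2W^2\delta/\rho .$$

Also $\operatorname{Im}\dot z(t_\pm)=\operatorname{Im}\dot q(t_\pm)\pm V_{\rm r}(t_\pm)$. Subtracting gives

$$\rho\big(\dot\lambda(t_+)-\dot\lambda(t_-)\big)=\big(V_{\rm r}(t_+)+V_{\rm r}(t_-)\big)(1+\kappa),$$

where

$$|\kappa|\le\frac{A\delta+4W^2\delta/\rho}{2V}\le\frac\mu2\Big(\frac1\ell+\frac4\rho\Big)\le\frac12 .$$

Thus $\hat\rho=\rho/(1+\kappa)$ is well defined, and $|\hat\rho-\rho|\le\mu(4+\rho/\ell)$.

Let $x=q(t_k)-p_{\rm d}(t_k)$, and let $\hat x$ be the argument of $F$ in (9). Since $|p-p_{\rm d}|\le65\le\ell$, we have $|\hat x-x|\le\mu(5+|x|/\ell)$. There are two cases.

- If $|x|\le\ell$, then $|F(\hat x)-F(x)|\le6\mu$.
- If $|x|>\ell$, then $|\hat x-x|\le6\mu|x|/\ell\le|x|/2$. On the segment from $x$ to $\hat x$ we have $\|DF\|\le4\ell/|x|$, so $|F(\hat x)-F(x)|\le24\mu$.

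Between $t_k$ and $n'h$, $\xi$ moves by at most $2W\delta\le2\mu$. The total error is at most $26\mu<\eta$, which proves (11).

Now consider any piece of (10) in $[3h,(n+1)h]$. By (8) and (11), its second difference has modulus at most $5\eta$. Since $|10-18\theta|\le10$, we get $|\ddot\zeta|\le50\eta/h^2=1/2$.

With exact samples, the linear part of (10) would differ from $\xi(t)$ by at most $\frac12(1+\theta)(2+\theta)\eta\le3\eta$. The sample errors add at most $5\eta$. The last term of (10) adds at most $10\eta$, because $0\le5\theta^2-3\theta^3\le2$. Hence $|\zeta-\xi|\le18\eta$.

Finally, $|\xi(3h)|\ge\min\{d-3hW,\ell\}\ge2W$, so $|\zeta(3h)|\ge2W-1$. On the other hand $|\dot\zeta(3h)|=|a_2-a_1|/h\le W+1$. The initial condition of Lemma 3 follows because $W\ge16$. ∎

**Theorem 1 (Collision Avoidance).** *Let Assumptions 1–4 hold, and suppose that*

$$\sum_{j=1}^N\max\{r_j,W\tau_j\}\le c_0VT,\qquad c_0=5\cdot10^{-14}.$$

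*Then the controller above is defined for all $t\ge0$ and solves Problem 1. Moreover,*

$$|p-p_{\rm d}|\le VT,\qquad |u_{\rm ca}|\le u_{\rm tr,max}+\frac{10^4}{c_0}\,\frac NT\Big(\frac WV\Big)^3 .$$

*Proof.* The statement does not depend on the units, so we use those of Section IV. Fix any admissible exogenous signals and obstacle motions. We show by induction on $n\ge3$ that the closed loop is defined on $[0,nh]$ and satisfies there

$$|c|\le64,\qquad|\dot c|\le8,\qquad\rho_j>\varepsilon_j/2\quad(1\le j\le N).\tag{12}$$

For $n=3$ this holds because $c=0$ and $\rho_j\ge d-3hW$.

Assume it for $n$. Lemma 4 provides the tracks up to time $(n+1)h$. Lemma 3 then provides the guide up to that time, with the first two bounds in (12) and with $|\zeta_j-c|>\varepsilon_j$. Lemma 1 gives $|p-\gamma|\le W\delta$, and hence $|p-p_{\rm d}|\le65$.

Suppose that $\rho_j\le\varepsilon_j/2$ at some time in $[nh,(n+1)h]$. At that time $|q_j-p_{\rm d}|\le66\le\ell$, so $\xi_j=q_j-p_{\rm d}$. Therefore

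$$|\zeta_j-c|\le|\zeta_j-\xi_j|+\rho_j+|p-\gamma|\le19\eta+\varepsilon_j/2<\varepsilon_j,$$

a contradiction. This completes the induction.

Thus $\rho_j>\max\{r_j,W\tau_j\}$ for all $t\ge0$. Since $|\dot\rho_j|\le W$, both requirements in (2) follow. The tracking bound holds because $65<VT$. The control bound follows from (5) and

$$0\le\dot\psi^*\le\frac WR=\frac{3000\pi}{c_0}\,\frac NT\Big(\frac WV\Big)^3 .\qquad∎$$

## VII. Worst-Case Results

Two scenarios show what no controller can do. In both, the controller may know the full state. We require only that the vehicle's path up to time $t$ be determined by the obstacles' paths up to time $t$. The obstacles react with a positive delay, so the joint motion is defined step by step. We take $V_{\rm r}\equiv V_{\rm r,min}$, $u_{\rm tr}=0$ and $p(0)=0$.

### A. Scenario 1: One row of obstacles

**Theorem 2 (Necessary Width).** *Let $V_{\rm d}=0$ and $V_{\rm o,max}\ge2V_{\rm r,max}$. If $\sum_jr_j\ge5VT$, or if $S\ge100VT$, then Problem 1 has no solution, even with full state information and an arbitrarily large turn rate. Obstacles of constant speed $V_{\rm o,max}$ suffice.*

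*Proof.* Write $V_{\rm o}=V_{\rm o,max}$, so that $V\le V_{\rm o}/2$ and $W\le3V_{\rm o}/2$. Let $P(t)=\operatorname{Im}p(\max\{t-T/2,0\})$ and $\Theta=3V/A$. For real offsets $o_j$, set $q_j=X+i(Y+o_j)$, where

$$\dot Y=\frac{P-Y}\Theta,\qquad\dot X=-\sqrt{V_{\rm o}^2-\dot Y^2},\qquad Y(0)=0,\quad X(0)=d .$$

Since $|\dot P|\le V$, we have $|P-Y|\le V\min\{\Theta,t\}$. Hence $|\dot Y|\le V$, $|\ddot Y|\le2A/3$ and $|\dot X|\ge\sqrt3V_{\rm o}/2$. Each obstacle has speed $V_{\rm o}$ and acceleration $|\ddot Y|V_{\rm o}/|\dot X|\le A$, so it is admissible.

The gap $X-\operatorname{Re}p$ decreases at a rate between $V_{\rm o}/3$ and $3V_{\rm o}/2$. It vanishes at a time $t_c\in[2d/(3V_{\rm o}),\,3d/V_{\rm o}]$. At that time

$$|\operatorname{Im}p-Y|\le V\min\Big\{\frac{3V}A,\frac{9d}{2W}\Big\}+\frac{VT}2\le5VT .$$

Given positive numbers $\omega_j$ with sum at least $5VT$, choose the offsets so that the intervals $[o_j-\omega_j,o_j+\omega_j]$ cover $[-5VT,5VT]$. Then $\rho_j(t_c)\le\omega_j$ for some $j$. Taking $\omega_j=r_j$ proves the first claim.

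Now let $S\ge100VT$. If some $\tau_j\ge2d/V_{\rm o}$, an obstacle aimed at the vehicle from distance $d$ violates (2) at once. Otherwise $\tau_j/3<t_c$ for every $j$, and we take $\omega_j=\max\{r_j,W\tau_j\}/20$. If (2) held, then every $j$ would satisfy $\rho_j(t_c)>r_j$ and

$$\rho_j(t_c)\ge e^{-1/3}\rho_j(t_c-\tau_j/3)\ge e^{-1/3}\frac{V_{\rm o}\tau_j}9>\frac{W\tau_j}{20}.$$

This contradicts $\rho_j(t_c)\le\omega_j$ for some $j$. ∎

Under the hypotheses on the speeds in Theorem 2, the best common separation therefore has order $VT/N$, and the best common time-to-collision has order $VT/(NW)$. Theorem 1 attains both at once. When the turn rate is free, a range sensor improves these margins by at most an absolute constant.

**Remark 2.** Theorem 1 of [1] does not hold as stated. The experiments there use $V_{\rm r,min}=0.2$ m/s, $V_{\rm r,max}=0.5$ m/s, $V_{\rm o,max}=2$ m/s, $\dot\psi_{\rm o,max}=0.5$ rad/s and $r=0.5$ m. Apply the construction above with $N=1$ and $A=1$ m/s². The obstacle respects the turn-rate bound, and for large $d$ the initial state lies outside the avoidance region of [1]. Yet the obstacle comes within $5V^2/A=0.2$ m, whatever the gains. The proof in [1] relies on $|\psi-\lambda|$ continuing to increase, which is impossible once this angle equals $\pi$.

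### B. Scenario 2: Rows from all directions

Steering accelerates the vehicle sideways. It therefore has little effect on the miss distance of an obstacle whose relative velocity is also sideways. Enough obstacles can force such an encounter.

**Theorem 3 (Necessary Turn Rate).** *Let $V_{\rm o,max}\ge2V_{\rm r,min}$. There is a constant $C$, depending only on $V_{\rm r,min}$, $A$ and $d$, with the following property. If the turn rate is limited by $|u|\le U$ and*

$$N\ge C\,(1+UV_{\rm r,min}/A)^6,$$

*then Problem 1 has no solution for any positive $r_j$, even with full state information.*

*Proof.* Choose units with $V_{\rm r,min}=A=1$. Enlarging $U$ and $d$ only helps the vehicle, so assume $U,d\ge1$. Let $\beta=10^{-5}$ and $s=\beta/U^2$.

*The obstacles.* Their nominal paths are

$$q^0(t)=e^{i\phi}\big(\tfrac32t-d+io\big).$$

Here $\phi$ runs over a grid in $[0,2\pi]$ of spacing at most $\beta/(5dU^2)$, and $o$ runs over a grid in $[-2d,2d]$ of spacing at most $\beta s^2$. This takes at most an absolute constant times $d^2U^6$ obstacles. Any others remain at rest.

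The gap $\Gamma_\phi(t)=\operatorname{Re}(pe^{-i\phi})+d-\frac32t$ decreases at a rate in $[\frac12,\frac52]$. Let $t'$ and $t_\phi$ be the times at which it equals $5s$ and $0$. Then $t_\phi\le2d$ and $2s\le t_\phi-t'\le10s$.

For each obstacle let $w=\dot q^0-\dot p$, and let $\nu$ be a unit normal to $w(t')$. On $I=[t',t'+11s]$ define

$$M=\nu\cdot(q^0-p),\qquad \chi=3\theta^2-2\theta^3,\qquad\theta=\min\{(t-t')/s,1\}.$$

Let $\epsilon=\min_jr_j$. For $t\in I$, the obstacle applies at time $t+\epsilon$ the acceleration $-(\chi M)''(t)\,\nu$, clipped to magnitude $1$. At other times it does not accelerate. Its velocity differs from the nominal one by at most $11s\le1/2$, so it is admissible. The delay changes its position by at most $\epsilon/2$.

*One obstacle arrives sideways.* Consider the resulting vehicle path. Since $|p(t_\phi)|\le2d$, the map $\phi\mapsto t_\phi$ is $4d$-Lipschitz. It is also $2\pi$-periodic. Hence $\psi(t_\phi)-\phi$ is $5dU$-Lipschitz and changes by $-2\pi$ over one period, so it takes every value modulo $2\pi$.

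It follows that, for some grid direction $\phi$, the heading $\psi(t_\phi)$ is within $\beta/U$ of $\bar\psi=\phi+\arccos\frac23$ modulo $2\pi$. In that row choose an obstacle with $|q^0(t_\phi)-p(t_\phi)|\le\beta s^2$.

*That obstacle reaches the vehicle.* On $I$ the heading is within $11\beta/U$ of $\bar\psi$. So $w$ is within $11\beta/U$ of $\bar w=\frac32e^{i\phi}-e^{i\bar\psi}$. The vector $\bar w$ is perpendicular to $e^{i\bar\psi}$ and has length $\sqrt5/2>1$. Therefore $|\nu\cdot ie^{i\bar\psi}|\le11\beta/U$, and $|\nu\cdot ie^{i\psi}|\le22\beta/U$ on $I$.

Using $\ddot p=iue^{i\psi}$, $\dot M(t')=0$ and $|M(t_\phi)|\le\beta s^2$, we obtain on $I$

$$|\ddot M|\le22\beta,\qquad|\dot M|\le242\beta s,\qquad|M|\le2421\beta s^2 .$$

Since $|\dot\chi|\le3/(2s)$ and $|\ddot\chi|\le6/s^2$, we get $|(\chi M)''|\le15274\beta<1$. No clipping occurs. On $I$ this obstacle is thus within $\epsilon/2$ of $\tilde q=q^0-\chi M\nu$.

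The $\nu$-component of $\tilde q-p$ vanishes on $[t'+s,t'+11s]$. Its component along $w(t')$ has modulus at most $\beta s^2$ at $t_\phi$, and increases on $I$ at rate at least $\sqrt5/2-33\beta>1$. That component therefore vanishes within time $s$ of $t_\phi$, hence at a time in $[t'+s,t'+11s]$. At that time $\tilde q=p$, and the actual distance is at most $\epsilon/2<r_j$. ∎

## VIII. Conclusion

A unicycle with exact angular measurements, memory and a sufficient turn rate can avoid any finite number of acceleration-limited obstacles for all time, provided the total width of its safety requirements is a small fraction of $VT$. Against obstacles that can be twice as fast, and with no speed reserved for a mission, this condition is sharp up to an absolute constant.

The least turn rate needed against $N$ such obstacles lies between the orders $N^{1/6}$ and $N$, and we have not determined its exponent. It also remains to bring $c_0$ to a practical size, to treat measurement noise, and to decide whether a memoryless law can reach the same order.
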